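\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathsf{KL}}

\title{Average-Case Information Complexity via Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Which learning algorithm reveals little information on a typical concept from a class of VC-dimension $d$? Nachum and Yehudayoff proved that some proper learner with empirical error at most $\eps$ reveals $O(d\log(2/\eps))$ bits on average over the class. Their proof combines the minimax theorem, a sequence of nets, and Haussler's packing theorem. We give a short proof that uses none of these. The learner outputs a uniformly random concept with empirical error at most $\eps$, and it reveals at most $2d\log(2/\eps)+4$ bits on average. The analysis estimates one collision probability in two ways. The only fact about VC classes that it needs is the Sauer--Shelah lemma.
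\end{abstract}

\section{Introduction}

This note is about the following question:
\begin{center}
how clever must a learner be in order to reveal little about its sample?
\end{center}
The information that an algorithm $A$ reveals about a sample $S$ is measured by the mutual information $I(S;A(S))$. Keeping it small compared to the sample size guarantees generalization \citep{XR,BMNSY}. In the worst case this may be impossible. Already for thresholds, a consistent and proper learner can be forced to reveal an amount of information that grows without bound with the domain \citep{BMNSY,NSY}.

\citet{NY} discovered that the obstacle disappears when one averages over the target concept. Their main theorem is the following (definitions appear in Section~\ref{sec:prelim}).

\begin{theorem}[\citealp{NY}]\label{thm:NY}
Let $\CC\subseteq\{0,1\}^{\cX}$ have VC-dimension $d$, and let $m\ge2$ and $\eps>0$. Some proper learner $A$ with sample size $m$ and empirical error at most $\eps$ satisfies
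\[
\frac1{|\CC|}\sum_{h\in\CC} I(S_h;A(S_h))=O(d\log(2/\eps))
\]
for every distribution on $\cX$, where $S_h$ consists of $m$ independent points from that distribution, labeled by $h$.
\end{theorem}

The original proof, which is the only one we know of, has two parts. The first builds a learner for a known distribution. This learner scans finer and finer nets, whose sizes are controlled by the packing theorem of \citet{Haussler}, and the analysis bounds the entropy of the place where it stops. The second part removes the knowledge of the distribution by von Neumann's minimax theorem. Since product distributions do not form a convex set, the first part must be carried out for a larger family, the symmetric distributions on $\cX^m$.

We show that a naive learner suffices:
\begin{center}
\emph{output a uniformly random concept with empirical error at most $\eps$.}
\end{center}
This rule does not refer to the distribution, so there is no need for a minimax argument. We analyze it for one fixed sequence of points and at the single scale $\eps$, with no nets and no appeal to a packing theorem. The proof consists of the four estimates \eqref{eq:info}--\eqref{eq:lower} in Sections~\ref{sec:learner} and~\ref{sec:collisions}.

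\subsection*{Related Work}

\subsubsection*{Information Complexity in Learning}

For $\eps=0$, the rule above is the \emph{generic learner} of \citet{BMNSY}, who studied its information cost in the worst case. It is a form of posterior sampling and a relative of the Gibbs algorithm considered by \citet{XR}. Bounding the information of such a rule by the logarithm of the inverse prior mass of its possible outputs is a known step; see for example \citet[Lemma F.5]{Harel}.

Other ways around the worst-case lower bound are to assume finite Littlestone dimension \citep{PNG}, or to pass to conditional versions of mutual information \citep{SZ,HW}.

\subsubsection*{Average-Case Learning}

\citet{HKS} studied the expected logarithm of the inverse prior mass of the consistent concepts. It equals the entropy of the vector of labels, and so it is $O(d\log m)$. Together with the step just mentioned, this already gives an average cost of $O(d\log m)$ for a consistent learner. Our proof can be viewed as an approximate version of their argument, in which $1/\eps$ takes the place of $m$.

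\subsubsection*{Packings and Independent Sets}

The idea of separating far concepts by a few random points, and then counting patterns with the Sauer--Shelah lemma, is due to \citet{Dudley}. The sum of inverse neighborhood sizes in Section~\ref{sec:learner} is the one in the bound of \citet{Caro} and \citet{Wei} on the independence number of a graph. By the theorem of \citet{MS}, Lemma~\ref{lem:close} below is equivalent to a packing bound of Dudley's type, so we claim no novelty for its statement. The relations among these graph quantities are discussed by \citet{CK} and \citet{LM}. Our contribution is to use these ideas to prove Theorem~\ref{thm:NY} directly.

One could also replace Haussler's theorem in the original proof by Dudley's bound, or by the recent bound of \citet{HS}. That would leave the minimax theorem, the symmetric distributions and the sequence of nets in place.

\section{Preliminaries}\label{sec:prelim}

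\subsubsection*{Notation}

As in \citet{NY}, the domain $\cX$ is finite. The class $\CC\subseteq\{0,1\}^{\cX}$ is nonempty. We write $\log$ for the logarithm in base two and $\ln$ for the natural logarithm.

\subsubsection*{Learning Theory}

A sequence $x=(x_1,\dots,x_m)\in\cX^m$ and a concept $h\in\CC$ define the sample
\[
S_h=\big((x_1,h(x_1)),\dots,(x_m,h(x_m))\big).
\]
The \emph{empirical error} of a function on a sample is the fraction of the $m$ examples that it mislabels. A \emph{proper learner} is a randomized map from such samples to $\CC$. It has empirical error at most $\eps$ if its output always does.

Given $x$ and $\eps$, call two concepts $f,g$ \emph{close} if $f(x_i)\ne g(x_i)$ for at most $\eps m$ indices $i$. This relation is symmetric and reflexive. Let
\[
B_x(h)=\{g\in\CC : g\text{ is close to }h\}.
\]
This is exactly the set of concepts with empirical error at most $\eps$ on $S_h$.

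A set of points is \emph{shattered} by a class if the class realizes all of its labelings. The \emph{VC-dimension} is the largest size of a shattered set. We use the lemma of \citet{Sauer} and \citet{Shelah} in the following form, and include the usual induction for completeness.

\begin{lemma}[Sauer--Shelah]\label{lem:sauer}
If $F\subseteq\{0,1\}^k$ has VC-dimension at most $d$ and $0<\lambda\le1$, then $|F|\le\lambda^{-d}(1+\lambda)^k\le\lambda^{-d}e^{\lambda k}$.
\end{lemma}

\begin{proof}
If $k=0$ or $d=0$, then $|F|\le1$. Otherwise let $F_b=\{u\in\{0,1\}^{k-1}:(u,b)\in F\}$. The union $F_0\cup F_1$ has VC-dimension at most $d$. The intersection has VC-dimension at most $d-1$, because adding the last coordinate to a set it shatters gives a set that $F$ shatters. By induction on $k$,
\[
|F|=|F_0\cup F_1|+|F_0\cap F_1|\le(\lambda^{-d}+\lambda^{1-d})(1+\lambda)^{k-1}=\lambda^{-d}(1+\lambda)^k.\qedhere
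\]
\end{proof}

\subsubsection*{Information Theory}

For the main proof we need only that $I(U;V)=H(V)-H(V\mid U)$, and that a random variable with $n$ possible values has entropy at most $\log n$, with equality when it is uniform. For general priors we also use the divergence $\KL(\cQ\|\cP)=\E_{h\sim\cQ}\log\frac{\cQ(h)}{\cP(h)}$, which is nonnegative. See \citet{CT} for background.

\section{A Strategy for the Information Game}

\citet{NY} describe Theorem~\ref{thm:NY} as a game. Learner commits to an algorithm, Nature answers with a distribution on the points, and Learner is charged the average information over the concepts. Here is an explicit strategy for Learner.

\subsubsection*{The Generic Learner with Error $\eps$}

\begin{itemize}
\item List the concepts in $\CC$ whose empirical error on the sample is at most $\eps$.
\item Output a uniformly random member of the list.
\end{itemize}

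The list is nonempty, since it contains the target. By definition, the learner is proper and has empirical error at most $\eps$.

\begin{theorem}\label{thm:main}
Let $\CC$ have VC-dimension $d$, let $m\ge1$ and $0<\eps\le1$, and let $A$ be the generic learner with error $\eps$. For every distribution of $x\in\cX^m$,
\[
\frac1{|\CC|}\sum_{h\in\CC}I(S_h;A(S_h))\le 2d\log(2/\eps)+4 .
\]
\end{theorem}

This implies Theorem~\ref{thm:NY}. For $d\ge1$ and $\eps\le1$, the bound is at most $6d\log(2/\eps)$. If $d=0$ or $\eps>1$, the list is always all of $\CC$ and the information is zero.

\begin{remark}
The points $x_1,\dots,x_m$ need not be independent, and their joint distribution need not be symmetric. What matters is that this distribution is the same for all $h$.
\end{remark}

The VC-dimension enters only through the next lemma, which says that two random concepts have a fair chance of being close.

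\begin{lemma}\label{lem:close}
Let $\CC$ have VC-dimension $d$, and fix $x\in\cX^m$ and $0<\eps\le1$. Let $f$ and $g$ be independent draws from an arbitrary distribution $\mu$ on $\CC$, and let $q$ be the probability that they are close. Then
\[
1/q\le16\,(2/\eps)^{2d}.
\]
\end{lemma}

We deduce the theorem from the lemma in Section~\ref{sec:learner}, and prove the lemma in Section~\ref{sec:collisions}.

\subsection*{Stability}

\citet{NY} note that their theorem holds for every prior $\cP$ on $\CC$, and they consider what happens when the prior is wrong. The same proof covers both points. They are not needed for Theorem~\ref{thm:main}.

Let $A_\cP$ be the learner that draws a concept from $\cP$ conditioned on having empirical error at most $\eps$. If this event has probability zero, which cannot happen for a target in the support of $\cP$, it outputs any consistent concept.

\begin{theorem}\label{thm:prior}
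In the setting of Theorem~\ref{thm:main}, let $\cP$ be any prior. Write $I_h=I(S_h;A_\cP(S_h))$ and $K=2d\log(2/\eps)+4$. Then $\E_{h\sim\cP}\,2^{I_h}\le2^K$.
\end{theorem}

The proof is at the end of Section~\ref{sec:collisions}.

\begin{corollary}
For every $t\ge0$ and every distribution $\cQ$ on the support of $\cP$,
\[
\Pr_{h\sim\cP}(I_h\ge K+t)\le2^{-t}
\qquad\text{and}\qquad
\E_{h\sim\cQ}I_h\le K+\KL(\cQ\|\cP).
\]
\end{corollary}

\begin{proof}
The first claim is Markov's inequality. The second is the standard change of measure: by concavity of the logarithm,
\[
\E_{h\sim\cQ}I_h-\KL(\cQ\|\cP)=\E_{h\sim\cQ}\log\frac{\cP(h)2^{I_h}}{\cQ(h)}\le\log\E_{h\sim\cP}2^{I_h}\le K.\qedhere
\]
\end{proof}

Taking $\cQ=\cP$ gives Theorem~\ref{thm:NY} for an arbitrary prior. If $\cQ\le C\cdot\cP$ pointwise, then using the wrong prior adds at most $\log C$ to the bound. The corresponding estimate of \citet{NY} for the minimax learner multiplies the bound by $C$.

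\section{The Generic Learner}\label{sec:learner}

The learner reveals little when its list is long, so we give each concept a weight inversely proportional to the length of its list.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a fixed $h$, the sample $S_h$ and the sequence $x$ determine each other. Given $x$, the output is uniform on $B_x(h)$. Hence
\[
I(S_h;A(S_h))=H(A(S_h))-H(A(S_h)\mid S_h)\le\log|\CC|-\E_x\log|B_x(h)| .
\]
Average over $h$ and use the concavity of the logarithm:
\begin{equation}\label{eq:info}
\frac1{|\CC|}\sum_{h\in\CC}I(S_h;A(S_h))
\le\E_x\,\frac1{|\CC|}\sum_{h\in\CC}\log\frac{|\CC|}{|B_x(h)|}
\le\E_x\log\sum_{h\in\CC}\frac1{|B_x(h)|}.
\end{equation}

Fix $x$, and put $w(h)=1/|B_x(h)|$ and $W=\sum_h w(h)$. Apply Lemma~\ref{lem:close} with $\mu(h)=w(h)/W$. Since $w(f)w(g)\le\frac12\big(w(f)^2+w(g)^2\big)$ and closeness is symmetric,
\begin{equation}\label{eq:weights}
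q=\frac1{W^2}\sum_{f\in\CC}\sum_{g\in B_x(f)}w(f)w(g)
\le\frac1{W^2}\sum_{f\in\CC}|B_x(f)|\,w(f)^2=\frac1W .
\end{equation}
So $W\le1/q\le16(2/\eps)^{2d}$ for every $x$. Substituting this in \eqref{eq:info} proves the theorem.
\end{proof}

\section{Counting Collisions}\label{sec:collisions}

On a few random points, two concepts that are far apart rarely agree. Two random concepts, however, agree fairly often, because few patterns are available. They must therefore be close fairly often.

\begin{proof}[Proof of Lemma~\ref{lem:close}]
We have $q\ge\Pr(f=g)>0$. Let $k=\lceil\ln(1/q)/\eps\rceil$, so that
\[
1/q\le e^{\eps k}\le e/q .
\]
Choose indices $i_1,\dots,i_k$ uniformly from $\{1,\dots,m\}$, independently of each other and of $f,g$. The \emph{pattern} of a concept $h$ is $(h(x_{i_1}),\dots,h(x_{i_k}))$. Let $p$ be the probability that $f$ and $g$ have the same pattern.

First condition on $f$ and $g$. If they are not close, each index separates them with probability more than $\eps$, so they have the same pattern with probability at most $e^{-\eps k}$. Thus
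\begin{equation}\label{eq:upper}
p\le q+e^{-\eps k}\le2q .
\end{equation}

Now condition on the indices instead. The possible patterns form a subset of $\{0,1\}^k$ of VC-dimension at most $d$. By Lemma~\ref{lem:sauer} with $\lambda=\eps/2$, there are at most $(2/\eps)^de^{\eps k/2}$ of them. Two i.i.d.\ random variables with at most $N$ possible values are equal with probability at least $1/N$, by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:lower}
p\ge(\eps/2)^d\,e^{-\eps k/2}\ge(\eps/2)^d\sqrt{q/e}.
\end{equation}

Comparing \eqref{eq:upper} with \eqref{eq:lower} and squaring gives $1/q\le4e\,(2/\eps)^{2d}\le16\,(2/\eps)^{2d}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and hence of Theorem~\ref{thm:NY}.

\subsection*{More Generally}

For an arbitrary prior, we measure the list by its mass rather than its length.

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
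All concepts below range over the support of $\cP$. Put $w_x(h)=1/\cP(B_x(h))$. Fix $h$, let $\nu_x=\cP(\,\cdot\mid B_x(h))$ be the distribution of the output given $x$, and let $\nu=\E_x\nu_x$. Then
\[
I_h=\E_x\KL(\nu_x\|\cP)-\KL(\nu\|\cP)\le\E_x\KL(\nu_x\|\cP)=\E_x\log w_x(h)\le\log\E_xw_x(h).
\]
It therefore suffices to show that $W=\sum_h\cP(h)w_x(h)$ is at most $2^K$ for each fixed $x$. Apply Lemma~\ref{lem:close} with $\mu(h)=\cP(h)w_x(h)/W$. As in \eqref{eq:weights},
\[
q=\frac1{W^2}\sum_f\sum_{g\in B_x(f)}\cP(f)\cP(g)\,w_x(f)w_x(g)
\le\frac1{W^2}\sum_f\cP(f)\,\cP(B_x(f))\,w_x(f)^2=\frac1W .
\]
Hence $W\le1/q\le2^K$.
\end{proof}

\section{Discussion}

A particular concept may have very few neighbors on the sample, and for such a concept the generic learner may reveal a lot. Theorem~\ref{thm:NY} holds because no sequence of points can isolate most of a VC class at once. This is true for each sequence separately, which is why the learner does not need to know how the points are generated.

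The original argument gives two things that ours does not. Haussler's theorem has the optimal exponent, so tracking constants in that proof yields $d\log(1/\eps)+O(d)$, whereas our leading coefficient is $2$. Also, the minimax lemma of \citet{NY} is a separate result, which converts distribution-dependent learners into average-case ones beyond VC classes and for restricted families of distributions. We have bypassed that lemma rather than reproved it. It would be interesting to know for which such families sampling from the prior is nearly as good as the minimax learner.

\end{document}
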